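\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Knots and Pieces:\\
An Instance-Optimal Theory of Active Convex Regression\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, function by function, how accurately a convex Lipschitz
function of $d$ variables can be learned in the sup norm from $T$
adaptively chosen noisy evaluations. Let $N(f,\eps)$ be the number of
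affine \emph{pieces} needed to approximate $f$ from below within $\eps$,
plus the number of interpolation \emph{knots} needed to approximate it
from above. Let $\eps_T(f)$ be the accuracy at which
$N(f,\eps)\approx T\eps^2$. A single algorithm attains error
$\mathrm{poly}(d,\log T)\,\eps_T(f)$ on every $f$. No algorithm, even one
designed for $f$, attains error $c\,\eps_T(f)/\sqrt{d\log(dT)}$ on a
small neighbourhood of $f$ (Corollary~\ref{cor:main}). This settles the
multivariate form of the problem of Simchowitz, Jamieson, Suchow and
Griffiths (2018), up to factors that are logarithmic in the budget and
\emph{polynomial} in the dimension. No smoothness or separation is
assumed. The univariate strategy of refining a mesh cannot give this
result: already for $d=4$, an accurate mesh may need order $N^2$ cells
(Proposition~\ref{prop:mesh}). Our main tool is a random walk that uses
only approximate function values, yet finds a substitute for a knot of
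the unknown optimal approximation (Theorem~\ref{thm:walk}).
\end{abstract}

\section{Introduction}

\paragraph{Function values are support planes.}
A value $f(x)$ of a convex function is the value, in direction $(x,-1)$,
of the support function of the epigraph of its conjugate. Convex
regression is therefore a form of geometric tomography.
\citet{wang2026} treats benchmark scores as measurements of this kind and
studies their \emph{blind spot}, the distance between convex bodies that
agree on all measurements. That paper bounds the blind spot from above by
covering the directions, bounds it from below by hiding a perturbation
between them, and proposes to shrink it greedily. Our argument has three
similar steps, for a different problem. In place of the angle between directions we
use the Fenchel--Young gap of the unknown function, so that the bounds
depend on the instance.

\paragraph{The problem.}
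A learner chooses points one at a time, observes noisy values of a convex
function $f$, and must estimate $f$ uniformly on its domain. How many
queries does a \emph{given} $f$ require, and can one algorithm come close
to that number for all $f$? \citet{simchowitz2018} answered both
questions on an interval, up to logarithmic factors. To our knowledge,
neither has been answered in any dimension $d\ge2$.

\paragraph{Count, find, close.}
We \emph{count} the features of $f$ that every learner must verify
(Theorem~\ref{thm:lower}: its knots and its pieces). We \emph{find} these
features one at a time (Theorem~\ref{thm:walk}: a walk of polynomial
length succeeds with probability $1/2$). We then \emph{close} the blind
spot by starting walks wherever it is widest (Theorem~\ref{thm:upper}: on
average, at most two rounds per feature). The upper and lower bounds meet
in Corollary~\ref{cor:main}.

\paragraph{Closest work.}
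The complexity measure of \citet{simchowitz2018} integrates a local
approximation modulus, and their algorithm bisects intervals until every
secant passes a midpoint test. In effect, both count the cells of a mesh.
On an interval, cells, knots and pieces are essentially equinumerous. In
higher dimensions the three counts separate, and we show that the sum of
the last two is the one that matters. \citet{ddy2016} give a competitive
analysis of a noiseless planar relative of the problem and leave higher
dimensions open. Section~\ref{sec:related} has further comparisons.

\paragraph{Geometric probing.}
\citet{dey1986} showed that the number of \emph{exact} probes needed to
identify a polytope is governed by its number of vertices plus its number
of facets. That result suggests our complexity measure. The difficulty is
to make it stable. A function close to a polyhedral one may have
infinitely many extreme points, and the vertices of its best
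approximation are not objects that a probe can return.
Theorem~\ref{thm:walk} addresses this difficulty.

\section{Setup}

\paragraph{The function class.}
Let $X,Y\subset\R^d$ be known compact convex sets with nonempty interior,
both contained in the Euclidean unit ball $\mathbb B$. Let $\F(X,Y)$ be
the set of functions $f:X\to\R$ that have a subgradient in $Y$ at every
point of $X$. The case of interest is $Y=\mathbb B$, which gives all
convex $1$-Lipschitz functions on $X$. Other radii and Lipschitz
constants reduce to it by scaling. We allow general $Y$ because the
problem is then self-dual. For $f\in\F(X,Y)$ and $y\in Y$, put
\[
 f^*(y)=\max_{x\in X}\{\ip{x}{y}-f(x)\},\qquad
 \Gamma(x,y)=f(x)+f^*(y)-\ip{x}{y}.
\]
The \emph{gap} $\Gamma$ is nonnegative, and it vanishes exactly when $y$
is a subgradient at $x$. So every $x$ has a partner $y$ with
$\Gamma(x,y)=0$, and every $y$ has a partner $x$. It follows that
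$f^*\in\F(Y,X)$ and $f^{**}=f$. The gap is convex and $2$-Lipschitz in
each argument, and $\Gamma(v,y)-\Gamma(x,y)$ is affine in $y$. If
$\Gamma(x,y)=\Gamma(x',y')=0$, then
\begin{equation}\label{eq:cross}
 \Gamma(x,y')+\Gamma(x',y)=\ip{x-x'}{y-y'}.
\end{equation}
In particular, $\Gamma\le4$ everywhere.

\paragraph{The query model.}
A query at $x\in X$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$
noise, where $\sigma\ge0$ is known. An algorithm may be randomised, and it
chooses its queries and its stopping time adaptively. It is
\emph{$(\eps,\delta)$-correct at $f$} if, with probability at least
$1-\delta$, it stops and outputs $\hat f$ with
$\|\hat f-f\|_\infty\le\eps$. We also use \emph{$\eta$-oracles}, which
return values with error at most $\eta$. Their errors may depend
arbitrarily on the past. We count queries and do not restrict
computation.

\paragraph{Notation.}
\begin{center}\small
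\begin{tabular}{ll}
$\eps,\ \delta$ & accuracy in $(0,1]$ and failure probability in $(0,1/4]$\\
$\ell$ & $\log(2/\eps)$\\
$\mathsf Q$ & number of queries made\\
$h_Y$ & support function of $Y$, $h_Y(z)=\max_{y\in Y}\ip{z}{y}$\\
$c,\ C$ & positive absolute constants, which may change from line to line
\end{tabular}
\end{center}

\section{Knots and Pieces}

\begin{definition}
A finite set $A\subset X$ is an \emph{$\eps$-knot set} if every $y\in Y$
has some $a\in A$ with $\Gamma(a,y)\le\eps$. A finite set $B\subset Y$ is
an \emph{$\eps$-piece set} if every $x\in X$ has some $b\in B$ with
$\Gamma(x,b)\le\eps$. For any $\eps>0$, let $N(f,\eps)$ be the least size
of an $\eps$-knot set plus the least size of an $\eps$-piece set.
\end{definition}

A set $B$ is an $\eps$-piece set when the supporting planes with slopes in
$B$ approximate $f$ from below within $\eps$. A set $A$ is an $\eps$-knot
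set when the largest member of $\F(X,Y)$ agreeing with $f$ on $A$ exceeds
$f$ by at most $\eps$. The knot sets of $f^*$ are the piece sets of $f$.

\paragraph{Both counts are needed.}
Take $X=Y=\mathbb B$ and fix $d$. The function $f=0$ needs one piece and
order $\eps^{-(d-1)/2}$ knots. For its conjugate $f(x)=\|x\|$, the two
counts are exchanged.

\begin{theorem}[Local lower bound]\label{thm:lower}
Let $f\in\F(X,Y)$. If an algorithm is $(\eps,\delta)$-correct at every
$g\in\F(X,Y)$ with $\|g-f\|_\infty\le3\eps$, then
\[
 \E_f\,\mathsf Q\ \ge\ \frac{c}{d\,\ell}\;N(f,4\eps)
 \Big(1+\frac{\sigma^2}{\eps^2}\log\frac1\delta\Big).
\]
\end{theorem}

\noindent\emph{Proof in Appendix~\ref{app:lower}.} Raising a supporting
plane or denting the graph changes $f$ only on a region described by
$\Gamma$. The learner must query each such region often. Its expected
query counts therefore form a fractional knot set and induce a fractional
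piece set.

\section{The Splitting Walk}\label{sec:walk}

Set $s=\eps/16$ and $S=\Gamma+s$. We say that $x$ \emph{captures} $v$ if
\[
 S(x,y)\le2S(v,y)\qquad\text{for all }y\in Y.
\]
In that case $x$ serves nearly as well as $v$ for every slope, although
the two points may be far apart. Fix the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
 \lambda=\frac1{d+2},\qquad \theta=\frac1{8d},\qquad
 \gamma=\frac{\lambda\theta^2}{8d(d+1)},\qquad
 R=(d+1)\log\Big(1+\frac4s\Big),\\
 n=\Big\lceil\frac{4R}{\gamma}\Big\rceil\le Cd^6\ell,\qquad
 \eps'=\frac{s}{12(n+1)}\ge\frac{c\,\eps}{d^6\ell}.
\end{gathered}
\end{equation}

\paragraph{Splits.}
A \emph{split} of $x\in X$ is a pair $(v,w)\in X^2$. Its \emph{defect} is
\begin{align}
 J_x(v,w)&=\max_{y\in Y}\big\{\lambda\Gamma(v,y)+(1-\lambda)\Gamma(w,y)-\Gamma(x,y)\big\}
 \label{eq:defect}\\
 &=\lambda f(v)+(1-\lambda)f(w)-f(x)+h_Y\big(x-\lambda v-(1-\lambda)w\big).
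 \nonumber
\end{align}
By the first expression, a random jump from $x$ to $v$ or $w$, with
probabilities $\lambda$ and $1-\lambda$, raises each expected gap by at
most the defect. By the second, $J_x$ is convex and can be evaluated from
three values of $f$.

A \emph{frame} at $x$ consists of splits $(v_i,w_i)$ and vectors
$b_i\in\{v_i-x,\ \eps'e_i\}$, for $i=1,\dots,d$, such that
\begin{enumerate}[label=(F\arabic*), leftmargin=3em, itemsep=1pt]
\item $J_x(v_i,w_i)\le3\eps'$ for every $i$;
\item every split with $J_x(v,w)\le\eps'$ satisfies $v-x=\sum_ic_ib_i$
for some coefficients with $|c_i|\le2$.
\end{enumerate}

\paragraph{The walk.}
Given a slope $y_0\in Y$, find $x_0$ with $\Gamma(x_0,y_0)\le\eps'$. For
$t=0,\dots,n-1$, compute a frame at $x_t$ and choose $i$ uniformly at
random. Set $x_{t+1}=v_i$ with probability $\lambda$, and $x_{t+1}=w_i$
otherwise. Return all the visited points.

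\begin{theorem}[Capturing a hidden knot]\label{thm:walk}
The walk can be run with at most $Cd^C\ell^3$ calls to a
$(c\eps'/d^5)$-oracle for $f$. Let $A^*$ be any fixed $\eps'$-knot set.
With probability at least $1/2$, some visited point captures a knot
$v\in A^*$ that satisfies $S(v,y_0)\le4s$.
\end{theorem}

\noindent\emph{Proof sketch.} The gap to $y_0$ is nonnegative and nearly a
supermartingale, so it stays small. As long as some split in the frame
changes some value of $S$ by a noticeable fraction, a bounded
determinantal potential grows in expectation. The walk therefore soon
reaches a point where no split in the frame does so. By
Carath\'eodory's theorem, every point has a split of small defect whose
first member is in $A^*$. Property (F2) then shows that this member is
captured. The details are in Appendix~\ref{app:walk}.

\section{Greedy Closure}

Suppose that we have nonempty finite sets $A\subset X$ and $B\subset Y$,
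with estimates
\begin{equation}\label{eq:estimates}
 f(a)\le\alpha_a\le f(a)+s\quad(a\in A),\qquad
 f^*(b)\le\beta_b\le f^*(b)+s\quad(b\in B).
\end{equation}
Without further queries we can form
\[
 L(x)=\max_{b\in B}\{\ip{x}{b}-\beta_b\},\qquad
 W(x,y)=\min_{a\in A}\{\alpha_a+\ip{x-a}{y}\}-L(x).
\]
The maximum of $W$ over $X\times Y$ bounds the current blind spot.

\begin{proposition}[Blind-spot certificate]\label{prop:cert}
We have $0\le f-L\le\max W$ on $X$. Moreover, for all $(x,y)\in X\times Y$,
\[
 W(x,y)\le\min_{a\in A}\Gamma(a,y)+\min_{b\in B}\Gamma(x,b)+2s.
\]
\end{proposition}

\paragraph{The algorithm.}
Start from arbitrary singletons $A$ and $B$, and repeat the following.
\begin{enumerate}[leftmargin=2em, itemsep=1pt]
\item Find a maximiser $(x,y)$ of $W$. If $W(x,y)\le\eps$, output $L$.
\item Run the walk for $f$ from the slope $y$, and add the visited points
to $A$.
\item Run the walk for $f^*$ from the slope $x$, and add the visited
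points to $B$.
\item Obtain the estimates \eqref{eq:estimates} for the new points.
\end{enumerate}
Values of $f^*$ are obtained by approximately minimising
$f-\ip{\cdot}{y}$. One execution of steps 2--4 is a \emph{round}.

\begin{theorem}[Closing the blind spot]\label{thm:upper}
Let $\eps'\ge c\eps/(d^6\ell)$ be as in \eqref{eq:params}.
\begin{enumerate}[label=(\alph*), leftmargin=2em, itemsep=1pt]
\item \textbf{Bounded errors.} Given a $(c\eps'/d^{10})$-oracle for
$f\in\F(X,Y)$, the algorithm outputs $L$ with $0\le f-L\le\eps$. The
expected number of rounds is at most $2N(f,\eps')$, and each round makes
at most $Cd^C\ell^4$ calls.
\item \textbf{Random noise.} There is an algorithm that is
$(\eps,\delta)$-correct at every $f\in\F(X,Y)$ and satisfies
\[
 \E_f\,\mathsf Q\ \le\ Cd^C\ell^7\;N(f,\eps')
 \Big(1+\frac{\sigma^2}{\eps^2}\log\frac1\delta\Big).
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proofs of Proposition~\ref{prop:cert} and
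Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}.}

\paragraph{Tightness.}
Theorems~\ref{thm:lower} and~\ref{thm:upper} evaluate $N$ at different
accuracies. At a fixed budget, this difference and the overhead in queries
combine into a single factor on the error. Take $\sigma=1$ and $T\ge2$,
and define
\[
 \eps_T(f)=\inf\{\eps>0:\ N(f,\eps)\le T\eps^2\}.
\]

\begin{corollary}[Instance optimality]\label{cor:main}
\leavevmode
\begin{enumerate}[label=(\alph*), leftmargin=2em, itemsep=1pt]
\item There is an algorithm making at most $T$ queries such that, for
every $f\in\F(X,Y)$, with probability at least $3/4$,
\[
 \|\hat f-f\|_\infty\le(Cd\log T)^C\,\eps_T(f).
\]
\item Fix $f\in\F(X,Y)$ and put $\eps=c\,\eps_T(f)/\sqrt{d\log(dT)}$. For
every algorithm making at most $T$ queries, there is $g\in\F(X,Y)$ with
$\|g-f\|_\infty\le3\eps$ on which its error exceeds $\eps$ with
probability greater than $1/4$.
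\end{enumerate}
\end{corollary}

\noindent\emph{Proof in Appendix~\ref{app:cor}.}

\section{Corollaries and Examples}

\begin{proposition}[Three families]\label{prop:families}
Let $f\in\F(X,Y)$ and $\eps>0$.
\begin{enumerate}[label=(\alph*), leftmargin=2em, itemsep=1pt]
\item \textbf{Worst case.} $N(f,\eps)\le2(1+2/\sqrt\eps)^d$.
\item \textbf{Polyhedral.} Let $X$ be a polytope and $f$ a maximum of $k$
affine functions with slopes in $Y$. If the epigraph of $f$ over $X$ has
$v$ vertices, then $N(f,\eps)\le k+v$.
\item \textbf{Multi-index.} Let $Y=\mathbb B$, and let $X$ be a polytope
with $m_r$ faces of dimension $r$. Let $f(x)=g(Px)$, where $P$ is an
orthogonal projection of rank $r$ and $g$ is convex and $1$-Lipschitz on
its range. Then $N(f,\eps)\le(m_r+1)(1+2/\sqrt\eps)^r$.
\end{enumerate}
\end{proposition}

\noindent The algorithm of Corollary~\ref{cor:main} thus attains all the
following errors, up to a factor $(Cd\log T)^C$, without being told which
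case holds.
\begin{center}\small
\begin{tabular}{ll}
\toprule
Function & Sup-norm error\\
\midrule
arbitrary & $T^{-2/(d+4)}$\\
$r$ unknown linear features, $X$ a simplex & $T^{-2/(r+4)}$\\
$k$ pieces and $v$ vertices & $\sqrt{(k+v)/T}$\\
\bottomrule
\end{tabular}
\end{center}
In the last row the number of queries is linear in $k+v$ and polynomial in
$d$, however thin the pieces or close the vertices.

\paragraph{Meshes can be quadratically too large.}
An \emph{$\eps$-mesh} for $f$ is a family of simplices with union $X$, on
each of which linear interpolation from the vertices has error at most
$\eps$.

\begin{proposition}[Mesh separation]\label{prop:mesh}
There is a polytope $X\subset\R^4$ such that, for every $k\ge1$, some
$f\in\F(X,\mathbb B)$ has $N(f,\eps)\le8k+6$ for all $\eps>0$, while every
$\eps$-mesh with $\eps\le c/k^2$ has at least $(k+1)^2/25$ simplices.
\end{proposition}

\noindent Take $\sigma=1$ and $\eps=c/k^2$. A method that spends order
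$\eps^{-2}$ queries testing each cell uses at least order $\eps^{-3}$
queries on this function. Theorem~\ref{thm:upper} uses
$O(\eps^{-5/2}\ell^7)$. Both propositions are proved in
Appendix~\ref{app:cor}.

\section{Related Work}\label{sec:related}

\citet{castro2005} show that active sampling does not improve minimax
rates over H\"older classes but does help for piecewise constant
functions. \citet{cai2013} give function-specific bounds at a point under
shape constraints, and \citet{guntuboyina2012} gives minimax $L^2$ rates
for support functions; both use passive designs. Refining an inner and an
outer approximation where they differ most is the classical sandwich
method \citep{rote1992}. The worst-case count $\eps^{-d/2}$ is due to
\citet{dudley1974} and \citet{bronshteyn1975}, and our proof of
Proposition~\ref{prop:families}(a) is a version of their argument. A
Boolean analogue of $N$ is the sum of the DNF and CNF sizes, which governs
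the learning of monotone functions from membership queries
\citep{bshouty1996}.

Several tools are borrowed. The minimisation routine is the pyramid method
of \citet{nemirovski1983}, also used by \citet{agarwal2013}. Frames adapt
the barycentric spanners of \citet{awerbuch2008}. Walking randomly towards
a vertex of a known polytope is familiar from discrepancy theory
\citep{lovett2015}. The lower bound combines the usual change of measure
\citep{kaufmann2016,simchowitz2018} with the set-cover view of polytope
approximation \citep{clarkson1993}. From \citet{wang2026} we take the
support-function viewpoint; our proofs use none of its
theorems. The new step is Theorem~\ref{thm:walk}, which lets us charge
approximate queries to an optimal approximation that the learner never
sees.

\section{Discussion}

\paragraph{Conclusions and limitations.}
The best sup-norm accuracy at a convex function is determined, up to
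$\mathrm{poly}(d,\log T)$, by the approximation complexity of that function
and of its conjugate. We have not optimised the exponents, and the powers
of $d$ are large. For $d=1$, the bounds of \citet{simchowitz2018} lose
fewer logarithms and need no Lipschitz assumption. We make no claim about
running time, since maximising $W$ is a nonconvex problem.

\paragraph{Fixed accuracy.}
Theorem~\ref{thm:upper} competes with $N(f,\eps')$ rather than with
$N(f,\eps)$. The loss is absorbed in Corollary~\ref{cor:main}, but it
matters if one compares query counts at exactly the same accuracy, or if
$\sigma=0$. We do not know whether the factor $\ell$ can be removed from
$\eps/\eps'$.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2013)]{agarwal2013}
A.~Agarwal, D.~P. Foster, D.~Hsu, S.~M. Kakade, and A.~Rakhlin.
Stochastic convex optimization with bandit feedback.
\emph{SIAM Journal on Optimization}, 23(1), 2013.

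\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[Bronshteyn and Ivanov(1975)]{bronshteyn1975}
E.~M. Bronshteyn and L.~D. Ivanov.
The approximation of convex sets by polyhedra.
\emph{Siberian Mathematical Journal}, 16, 1975.

\bibitem[Bshouty et~al.(1996)]{bshouty1996}
N.~H. Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, and C.~Tamon.
Oracles and queries that are sufficient for exact learning.
\emph{Journal of Computer and System Sciences}, 52(3), 1996.

\bibitem[Cai et~al.(2013)]{cai2013}
T.~T. Cai, M.~G. Low, and Y.~Xia.
Adaptive confidence intervals for regression functions under shape
constraints. \emph{Annals of Statistics}, 41(2), 2013.

\bibitem[Castro et~al.(2005)]{castro2005}
R.~Castro, R.~Willett, and R.~Nowak.
Faster rates in regression via active learning. In \emph{NIPS}, 2005.

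\bibitem[Clarkson(1993)]{clarkson1993}
K.~L. Clarkson.
Algorithms for polytope covering and approximation. In \emph{WADS}, 1993.

\bibitem[Daskalakis et~al.(2016)]{ddy2016}
C.~Daskalakis, I.~Diakonikolas, and M.~Yannakakis.
How good is the Chord algorithm?
\emph{SIAM Journal on Computing}, 45(3), 2016.

\bibitem[Dobkin et~al.(1986)]{dey1986}
D.~Dobkin, H.~Edelsbrunner, and C.~K. Yap.
Probing convex polytopes. In \emph{STOC}, 1986.

\bibitem[Dudley(1974)]{dudley1974}
R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{Journal of Approximation Theory}, 10(3), 1974.

\bibitem[Gr\"otschel et~al.(1988)]{gls1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Guntuboyina(2012)]{guntuboyina2012}
A.~Guntuboyina.
Optimal rates of convergence for convex set estimation from support
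functions. \emph{Annals of Statistics}, 40(1), 2012.

\bibitem[Kaufmann et~al.(2016)]{kaufmann2016}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Lovett and Meka(2015)]{lovett2015}
S.~Lovett and R.~Meka.
Constructive discrepancy minimization by walking on the edges.
\emph{SIAM Journal on Computing}, 44(5), 2015.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[Rote(1992)]{rote1992}
G.~Rote.
The convergence rate of the sandwich algorithm for approximating convex
functions. \emph{Computing}, 48, 1992.

\bibitem[Simchowitz et~al.(2018)]{simchowitz2018}
M.~Simchowitz, K.~Jamieson, J.~W. Suchow, and T.~L. Griffiths.
Adaptive sampling for convex regression. arXiv:1808.04523, 2018.

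\bibitem[Wang(2026)]{wang2026}
J.~Z. Wang.
The evaluation blind spot: a stereological theory of benchmark coverage
for large language models. arXiv:2606.05169, 2026.

\end{thebibliography}

\appendix

\section{Theorem~\ref{thm:lower} proof: local lower bound}\label{app:lower}

We may assume $\E_f\mathsf Q<\infty$. Let $\mu(E)$ be the expected number
of queries in $E\subset X$ under $f$, so that $\mu(X)=\E_f\mathsf Q$.

\paragraph{Step 1: Every alternative must be queried.}
Let $g\in\F(X,Y)$ satisfy $\|g-f\|_\infty=3\eps$. Consider the event that
the algorithm stops with an output within $\eps$ of $f$. It has
probability at least $1-\delta$ under $f$ and at most $\delta$ under $g$.

With shared noise and coins, the two runs agree until the set $\{g\ne f\}$
is queried. Hence $\mu\{g\ne f\}\ge1-2\delta\ge1/2$.

If $\sigma>0$, the chain rule bounds the Kullback--Leibler divergence
between the transcripts, up to any finite time, by
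$\int(f-g)^2\,d\mu/(2\sigma^2)$. Apply data processing and let the time
tend to infinity. This gives
\[
 \frac{9\eps^2}{2\sigma^2}\,\mu\{g\ne f\}
 \ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac13\log\frac1\delta.
\]
Combining the two bounds,
\begin{equation}\label{eq:mass}
 \mu\{g\ne f\}\ge M:=c\Big(1+\frac{\sigma^2}{\eps^2}\log\frac1\delta\Big).
\end{equation}

\paragraph{Step 2: Raising a plane.}
For $y\in Y$, let
\[
 g(x)=\max\{f(x),\ \ip{x}{y}-f^*(y)+3\eps\}=f(x)+(3\eps-\Gamma(x,y))_+.
\]
Then $g\in\F(X,Y)$ and $\|g-f\|_\infty=3\eps$. By \eqref{eq:mass},
\begin{equation}\label{eq:frac1}
 \mu\{x:\Gamma(x,y)<3\eps\}\ge M\qquad\text{for every }y\in Y.
\end{equation}

\paragraph{Step 3: Denting the graph.}
For $z\in X$, let
\begin{align*}
 g(x)&=\max_{y\in Y}\big\{\ip{x}{y}-f^*(y)-(3\eps-\Gamma(z,y))_+\big\}\\
 &=f(x)-\min_{y\in Y}\big\{\Gamma(x,y)+(3\eps-\Gamma(z,y))_+\big\}.
\end{align*}
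A maximising $y$ is a subgradient, so $g\in\F(X,Y)$. Let $y(x)$ be the
point of least norm in $\{y:\Gamma(x,y)=0\}$, which is a Borel function of
$x$. Then
\[
 0\le f(x)-g(x)\le\big(3\eps-\Gamma(z,y(x))\big)_+,\qquad f(z)-g(z)=3\eps.
\]
By \eqref{eq:mass}, the image $\nu$ of $\mu$ under $y(\cdot)$ satisfies
\begin{equation}\label{eq:frac2}
 \nu\{y:\Gamma(z,y)<3\eps\}\ge M\qquad\text{for every }z\in X.
\end{equation}

\paragraph{Step 4: Rounding.}
Take an $(\eps/2)$-net of $Y$ with at most $(1+4/\eps)^d$ points. Put
$p=M/\mu(X)$, which is at most $1$ by \eqref{eq:frac1}. Draw
$k=\lceil p^{-1}d\log(1+4/\eps)\rceil$ independent points from
$\mu/\mu(X)$. For a fixed net point, all of them miss the set in
\eqref{eq:frac1} with probability at most $(1-p)^k<(1+4/\eps)^{-d}$. So
some sample meets the sets of all the net points. Since $\Gamma$ is
$2$-Lipschitz in $y$, this sample is a $4\eps$-knot set. The same argument
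applied to \eqref{eq:frac2} gives a $4\eps$-piece set of size at most $k$.
Thus $N(f,4\eps)\le2k\le Cd\ell\,\mu(X)/M$. \qed

\section{Minimisation from approximate values}\label{app:min}

The next lemma is essentially due to \citet{nemirovski1983}. We include a
proof because we need the dependence on $\eta$ over arbitrarily thin
domains. We use two standard facts \citep[Chapter~3]{gls1988}. Suppose
that the least-volume ellipsoid containing a convex body $D'\subset\R^m$
is the unit ball. Then $D'$ contains the concentric ball of radius $1/m$.
Also, for each unit vector $u$, the set $D'\cap\{\ip{z}{u}\le1/(2m)\}$
lies in an ellipsoid whose volume is at most $e^{-c/m}$ times that of the
unit ball.

\begin{lemma}\label{lem:min}
Let $D\subset\R^m$ be a known nonempty compact convex set. Let
$g:D\to\R$ be continuous and convex, with $\max g-\min g\le8$, and let
$0<\eta\le1$. With $Cm^C\log(2/\eta)$ calls to an $\eta$-oracle, a
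deterministic algorithm finds $z\in D$ with $g(z)\le\min g+259m^5\eta$.
\end{lemma}

\begin{proof}
A single point needs no work. Otherwise we pass to the affine hull and
assume that $D$ has interior. The set $G=\{g\le\min g+\eta\}$ contains a
homothetic copy of $D$ with ratio $\eta/8$. We maintain a convex body
$D'\subset D$, initially $D$, and cut it repeatedly as follows.

\emph{Choosing a cut.} Use affine coordinates in which the least-volume
ellipsoid containing $D'$ is the unit ball. Put $\rho=1/(4m)$ and
$\kappa=1/(4m^{3/2})$. Query the points $\pm\rho e_i$, and let the
\emph{apex} $a$ be one with the largest answer. Given an apex, take an
orthonormal basis $(u_j)$ of $a^\perp$ and query the \emph{base points}
\[
 (1-\kappa^2)a,\qquad (1-\kappa^2)a\pm\kappa\|a\|u_j.
\]
Their squared norms are at most $(1-\kappa^2/2)\|a\|^2$, so they lie in
$D'$. If the answer at some base point exceeds the recorded answer at the
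apex by more than $2\eta$, make that point the apex and repeat.

By convexity, an answer at a point of $\mathrm{conv}\{\pm\rho e_i\}$
exceeds the answer at the first apex by at most $2\eta$. No later apex can
therefore lie in that set, and so $\|a\|\ge\rho/\sqrt m$ throughout. The
apex thus moves at most $C\kappa^{-2}\log(2m)$ times. At the final apex,
$g\le g(a)+4\eta$ on the convex hull of the base points. Put $u=a/\|a\|$
and replace $D'$ by $D'\cap\{\ip{z}{u}\le1/(2m)\}$.

\emph{What the cut removes.} Let $z$ be a removed point, and let $z_\perp$
be its component orthogonal to $a$. Since $1/(4m)\le\ip{z-a}{u}\le1$, the
number $\tau=\ip{z-a}{u}/(\kappa^2\|a\|)$ satisfies
\[
 \frac{1}{4m\kappa^2\|a\|}\le\tau\le64m^{9/2}.
\]
Let $b=a-(z-a)/\tau=(1-\kappa^2)a-z_\perp/\tau$. In the basis $(u_j)$, the
vector $z_\perp/\tau$ has $1$-norm at most
$4m^{3/2}\kappa^2\|a\|=\kappa\|a\|$. So $b$ lies in the hull of the base
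points. Since $a=(z+\tau b)/(1+\tau)$, convexity gives
\[
 g(z)\ge g(a)-4\tau\eta\ge g(a)-256m^5\eta.
\]

\emph{Counting cuts.} As long as every queried point has
$g>\min g+257m^5\eta$, no point of $G$ is removed. The enclosing ellipsoid
then has volume at least $(\eta/8)^m\,\mathrm{vol}(D)$. Its volume is
initially at most $m^m\,\mathrm{vol}(D)$, and each cut multiplies it by at
most $e^{-c/m}$. After $Cm^2\log(8m/\eta)$ cuts, some queried point must
therefore have $g\le\min g+257m^5\eta$. Returning the point with the
smallest answer loses at most a further $2\eta$.
\end{proof}

\section{Theorem~\ref{thm:walk} proof: the splitting walk}\label{app:walk}

The choices in \eqref{eq:params} imply
\begin{equation}\label{eq:small}
 \eps'\le\theta s,\qquad \eps'\le\lambda s,\qquad
 \frac{3(d+1)\eps'}{s}\le\gamma,\qquad (3n+1)\eps'\le\frac s4.
\end{equation}

\begin{lemma}[Computing a frame]\label{lem:frame}
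A frame at any $x\in X$ can be computed with $Cd^C\ell^2$ calls to a
$(c\eps'/d^5)$-oracle.
\end{lemma}

\begin{proof}
Start with $b_i=\eps'e_i$ and $v_i=w_i=x$. These splits have defect zero.
Let $c_i(\cdot)$ denote the $i$-th coordinate in the current basis
$(b_i)$. For each $i$ and each sign, consider the known compact convex set
\[
 D_i^\pm=\{(v,w)\in X^2:\ \pm c_i(v-x)\ge2\}.
\]
If it is nonempty, minimise $J_x$ over it to accuracy $\eps'/2$, and
evaluate $J_x$ at the result to accuracy $\eps'/2$. Lemma~\ref{lem:min}
permits this, because $J_x$ is convex and varies by at most $4$.

If the estimated defect is at most $2\eps'$, install this pair as
$(v_i,w_i)$, put $b_i=v_i-x$, and repeat the search with the new basis.
This replacement preserves (F1) and at least doubles
$|\det(b_1,\dots,b_d)|$. The determinant starts at $(\eps')^d$ and never
exceeds $2^d$, so there are at most $d\log_2(2/\eps')$ replacements.

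When no replacement occurs, $J_x>\eps'$ on every $D_i^\pm$. This gives
(F2). The bound on the number of calls follows from
$\log(2/\eps')\le C(\ell+\log d)$.
\end{proof}

The starting point $x_0$ is found by applying Lemma~\ref{lem:min} to
$f-\ip{\cdot}{y_0}$. The walk computes $n\le Cd^6\ell$ frames, which proves
the bound on oracle calls in Theorem~\ref{thm:walk}.

\begin{lemma}[Every point splits off a knot]\label{lem:split}
If $A^*$ is an $\eps'$-knot set, then every $x\in X$ has a split $(v,w)$
with $v\in A^*$ and $J_x(v,w)\le\eps'$.
\end{lemma}

\begin{proof}
For every $y\in Y$ we have
$\min_{a\in A^*}\{\Gamma(a,y)-\Gamma(x,y)\}\le\eps'$. The expressions in
braces are affine in $y$. By the minimax theorem, there is a probability
vector $p$ on $A^*$ such that
\[
 \sum_ap_a\Gamma(a,y)-\Gamma(x,y)\le\eps'\qquad\text{for all }y\in Y.
\]
The left side depends on $p$ only through $\sum_ap_a(a,f(a))\in\R^{d+1}$.
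By Carath\'eodory's theorem, we may assume that $p$ has at most $d+2$
nonzero entries. Then $p_v\ge\lambda$ for some $v\in A^*$. The point
$w=(\sum_ap_aa-\lambda v)/(1-\lambda)$ is a convex combination of $A^*$.
Convexity of $\Gamma(\cdot,y)$ gives
$\lambda\Gamma(v,y)+(1-\lambda)\Gamma(w,y)\le\sum_ap_a\Gamma(a,y)$, as
required.
\end{proof}

We now analyse the walk. Given the frame at $x=x_t$, put
\[
 r_i(y)=\frac{S(v_i,y)}{S(x,y)}-1.
\]
Call time $t$ \emph{settled} if $|r_i(y)|\le\theta$ for all $i$ and all
$y\in Y$. Let $\tau$ be the first settled time in $\{0,\dots,n-1\}$, and
let $\tau=n$ if there is none. Write $\E_t$ for expectation given the
history up to and including the frame at $x_t$. Then $\tau$ is a stopping
time for these histories. By (F1) and \eqref{eq:defect},
\begin{equation}\label{eq:drift}
 \E_t\,\Gamma(x_{t+1},y)\le\Gamma(x_t,y)+3\eps'
 \qquad\text{for all }y\in Y.
\end{equation}

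\paragraph{Step 1: The walk settles.}
Let $q_x(y)=(1,y)/S(x,y)\in\R^{d+1}$, and define
\[
 \Phi(x)=\log\max_{y^0,\dots,y^d\in Y}
 \big|\det\big(q_x(y^0),\dots,q_x(y^d)\big)\big|.
\]
The algorithm never computes $\Phi$. The maximum is attained, and it is
positive because $Y$ has interior. Since $s\le S\le s+4$, any two values
of $\Phi$ differ by at most $R$.

Suppose that $t<\tau$, and fix a maximising tuple $(y^j)$ at $x=x_t$. By
Cramer's rule and maximality, every $q_x(y)$ is a combination of the
vectors $q_x(y^j)$ with coefficients in $[-1,1]$. Also
\[
 r_i(y)=\big\langle\,(f(v_i)-f(x),\ x-v_i),\ q_x(y)\big\rangle
\]
is linear in $q_x(y)$. Hence $|r_i(y)|\le\sum_j|r_i(y^j)|$ for all $y$.
Since $t$ is not settled, some index $i_0$ has
$\sum_j|r_{i_0}(y^j)|>\theta$. Either one of these terms exceeds $1$, or
Cauchy--Schwarz applies. In both cases
\begin{equation}\label{eq:variance}
 \sum_{j=0}^d\min\{r_{i_0}(y^j)^2,1\}\ge\frac{\theta^2}{d+1}.
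\end{equation}

Let $\xi_j=S(x_{t+1},y^j)/S(x,y^j)-1$, which exceeds $-1$. Use the same
tuple at $x_{t+1}$, together with the inequality
$\xi-\log(1+\xi)\ge\frac14\min\{\xi^2,1\}$ for $\xi>-1$. This gives
\[
 \Phi(x_{t+1})-\Phi(x_t)\ \ge\ -\sum_j\log(1+\xi_j)
 \ \ge\ \frac14\sum_j\min\{\xi_j^2,1\}-\sum_j\xi_j.
\]
The walk moves to $v_{i_0}$ with probability at least $\lambda/d$. By
\eqref{eq:variance}, the first term on the right has conditional
expectation at least $\lambda\theta^2/(4d(d+1))=2\gamma$. By
\eqref{eq:drift} and \eqref{eq:small},
$\E_t\sum_j\xi_j\le3(d+1)\eps'/s\le\gamma$. So $\Phi$ gains at least
$\gamma$ in conditional expectation at every step before $\tau$. Summing
gives $\gamma\,\E\tau\le R$, and therefore
\[
 \Pr(\tau=n)\le\frac{R}{\gamma n}\le\frac14.
\]

\paragraph{Step 2: The gap to $y_0$ stays small.}
Summing \eqref{eq:drift} up to time $\tau$ gives
$\E\,\Gamma(x_\tau,y_0)\le(3n+1)\eps'\le s/4$. By Markov's inequality,
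$\Gamma(x_\tau,y_0)>s$ has probability at most $1/4$. Together with
Step~1, this shows that with probability at least $1/2$ the time $\tau$ is
settled and $S(x_\tau,y_0)\le2s$.

\paragraph{Step 3: A settled point captures a knot.}
Assume that this event occurs, and write $x=x_\tau$. Choose $\bar y$ with
$\Gamma(x,\bar y)=0$. For all $v\in X$ and $y\in Y$,
\begin{equation}\label{eq:identity}
 S(v,y)-S(x,y)=\Gamma(v,\bar y)-\ip{v-x}{y-\bar y}.
\end{equation}
For $v=v_i$, the left side has absolute value at most $\theta S(x,y)$.
Taking $y=\bar y$ shows that $\Gamma(v_i,\bar y)\le\theta s$. Hence
$|\ip{v_i-x}{y-\bar y}|\le2\theta S(x,y)$. We also have
$|\ip{\eps'e_i}{y-\bar y}|\le2\eps'\le2\theta S(x,y)$. Whichever form
$b_i$ takes,
\[
 |\ip{b_i}{y-\bar y}|\le2\theta S(x,y)\qquad\text{for all $i$ and $y$}.
\]
Let $(v,w)$ be the split given by Lemma~\ref{lem:split}, so that
$v\in A^*$. By (F2),
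\[
 |\ip{v-x}{y-\bar y}|\le4d\theta\,S(x,y)=\tfrac12S(x,y).
\]
Since $\Gamma(v,\bar y)\ge0$, identity \eqref{eq:identity} gives
$S(v,y)\ge\frac12S(x,y)$ for all $y$. Thus $x$ captures $v$.

Finally, \eqref{eq:defect} at $y=\bar y$ gives
$\Gamma(v,\bar y)\le\eps'/\lambda\le s$. Using \eqref{eq:identity} once
more, we get $S(v,y_0)\le\frac32S(x,y_0)+s\le4s$. \qed

\section{Theorem~\ref{thm:upper} proof: greedy closure}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
By \eqref{eq:estimates},
\[
 f(x)-\Gamma(x,b)-s\ \le\ \ip{x}{b}-\beta_b\ \le\ f(x)-\Gamma(x,b).
\]
So $0\le f(x)-L(x)\le\min_b\Gamma(x,b)+s$. If $y\in Y$ is a subgradient at
$x$, then $\alpha_a+\ip{x-a}{y}\ge f(x)$ for all $a$, and hence
$f(x)-L(x)\le W(x,y)$. For arbitrary $y\in Y$,
\[
 \alpha_a+\ip{x-a}{y}\le f(x)+\Gamma(a,y)-\Gamma(x,y)+s
 \le f(x)+\Gamma(a,y)+s.
\]
Minimise over $a$ and subtract $L(x)$.
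\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Part (a).} By Lemma~\ref{lem:min}, an $\eta$-oracle for $f$ yields
a $(260d^5\eta)$-oracle for $f^*$, at a cost of $Cd^C\log(2/\eta)$ calls
per value. With $\eta=c\eps'/d^{10}$, Theorem~\ref{thm:walk} therefore
applies both to $f\in\F(X,Y)$ and to $f^*\in\F(Y,X)$. Adding the error
bound to an oracle answer gives an estimate satisfying
\eqref{eq:estimates}. So a round costs at most $Q_0=Cd^C\ell^4$ calls, and
so does the initialisation. The output is accurate by
Proposition~\ref{prop:cert}.

Fix a smallest $\eps'$-knot set $A^*$ and a smallest $\eps'$-piece set
$B^*$. Call an element of $A^*$ \emph{found} if some point of $A$ captures
it. Define found elements of $B^*$ in the same way, using $f^*$ and $B$.
A found element remains found, because $A$ and $B$ only grow.

A round begins with a pair satisfying $W(x,y)>16s$. By
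Proposition~\ref{prop:cert},
\[
 \min_{a\in A}\Gamma(a,y)>7s\qquad\text{or}\qquad
 \min_{b\in B}\Gamma(x,b)>7s.
\]
Suppose that the first inequality holds. With conditional probability at
least $1/2$, the walk for $f$ captures some $v\in A^*$ with $S(v,y)\le4s$.
If an earlier $a\in A$ had captured $v$, we would have $S(a,y)\le8s$,
that is, $\Gamma(a,y)\le7s$. So $v$ is newly found. The second case is
symmetric.

Thus each round finds a new element with conditional probability at least
$1/2$. There are only $N(f,\eps')$ elements, so the expected number of
rounds is at most $2N(f,\eps')$. Comparing with a binomial variable and
applying Hoeffding's inequality also gives
\begin{equation}\label{eq:tail}
 \Pr(\text{at least $K$ rounds})\le e^{-K/8}
 \qquad\text{for every integer }K\ge4N(f,\eps').
\end{equation}

\textbf{Part (b).} Let
$K=\lceil8(1+2/\sqrt{\eps'})^d+8\log(2/\delta)\rceil$. By
Proposition~\ref{prop:families}(a), $K\ge4N(f,\eps')$ for all $f$. Answer
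each oracle call by averaging
\[
 m=1+\Big\lceil\frac{2\sigma^2}{\eta^2}\log\frac{4(K+1)^2Q_0}{\delta}\Big\rceil
 \ \le\ Cd^C\ell^3\Big(1+\frac{\sigma^2}{\eps^2}\log\frac1\delta\Big)
\]
fresh queries. Stop with an arbitrary output if round $K+1$ is about to
begin, or if a round or the initialisation is about to exceed $Q_0$ calls.

There are at most $(K+1)Q_0$ calls. By the Gaussian tail bound, all the
averages are within $\eta$ of the truth, except with probability at most
$\delta/(2(K+1))$. Compare with an ideal run in which the average at each
point $x$ is clipped to $[f(x)-\eta,f(x)+\eta]$. The ideal run uses a
valid $\eta$-oracle, and the two runs coincide outside the exceptional
event. By part (a) and \eqref{eq:tail}, the real run fails with
probability at most $\delta/2+\delta/2$. The exceptional event adds at
most one to the expected number of rounds. Hence
$\E_f\mathsf Q\le(2N(f,\eps')+2)\,Q_0\,m$, which gives the stated bound.
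\end{proof}

\section{Corollary proofs (fixed budget, examples, meshes)}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Write $\eps_T=\eps_T(f)$. The function $N(f,\cdot)$ is nonincreasing, is
always at least $2$, and equals $2$ at $\eps=4$. Hence
$T^{-1/2}\le\eps_T\le4$, and
\begin{equation}\label{eq:fixed}
 N(f,2\eps_T)\le4T\eps_T^2,\qquad N(f,\eps_T/2)>T\eps_T^2/4.
\end{equation}

\textbf{Part (a).} Reserve one query at an arbitrary point. Let
$J=\lceil\log_2T\rceil$. For each $j=0,\dots,J$, run
Theorem~\ref{thm:upper}(b) with accuracy $2^{-j}$ and
$\delta=1/(8(J+1))$. Abandon a run if it needs more than $(T-1)/(J+1)$
queries. Return the output of the finished run with the largest $j$. If no
run finishes, return the reserved observation as a constant function. With
probability at least $7/8$, all the finished runs are correct.

Let $\Lambda=(C_1d\log T)^{C_1}$, where $C_1$ is a large absolute
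constant. Suppose first that $\Lambda\eps_T>1$. The constant estimate has
error at most $4$ with probability at least $7/8$, because $f$ varies by
at most $2$. So the output has error at most $4<4\Lambda\eps_T$ with
probability at least $3/4$.

Otherwise, choose $j\le J$ with $\Lambda\eps_T\le2^{-j}<2\Lambda\eps_T$.
For this run we have $\eps'\ge2\eps_T$, provided $C_1$ is large. By
\eqref{eq:fixed}, its expected number of queries is at most
\[
 (Cd\log T)^C\cdot4T\eps_T^2\cdot4^j
 \ \le\ \frac{4(Cd\log T)^C\,T}{\Lambda^2}\ \le\ \frac{T-1}{8(J+1)}.
\]
By Markov's inequality, it finishes with probability at least $7/8$. So
the error is at most $2\Lambda\eps_T$ with probability at least $3/4$.

\textbf{Part (b).} Let $\eps=c_1\eps_T/\sqrt{d\log(dT)}$, with $c_1$ small
enough that $4\eps\le\eps_T/2$. Suppose that an algorithm with budget $T$
is $(\eps,1/4)$-correct on the stated neighbourhood. Then
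Theorem~\ref{thm:lower} and \eqref{eq:fixed} give
\[
 T\ \ge\ \frac{c\,T\eps_T^2}{d\,\ell\,\eps^2}
 \ =\ \frac{c\,T\log(dT)}{c_1^2\,\ell}.
\]
Since $\ell\le C\log(dT)+\log(1/c_1)$, this is impossible when $c_1$ is a
small enough absolute constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:families}]
Let $\mathcal M$ be a set of pairs $(x,y)$ with $\Gamma(x,y)=0$. Suppose
that all its differences $x-x'$, or all its differences $y-y'$, lie in a
subspace of dimension $r$ with orthogonal projection $\Pi$. By
\eqref{eq:cross}, any two of its pairs satisfy
\[
 \Gamma(x,y')+\Gamma(x',y)=\ip{\Pi(x-x')}{\Pi(y-y')}
 \le\tfrac14\|\Pi(x+y)-\Pi(x'+y')\|^2.
\]
The points $\Pi(x+y)$ lie in an $r$-dimensional ball of radius $2$. A
maximal $2\sqrt\eps$-separated subset of them has at most
$(1+2/\sqrt\eps)^r$ elements. Choose a representative pair for each
element. Then every $(x,y)\in\mathcal M$ has a representative $(x',y')$
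with $\Gamma(x,y')\le\eps$ and $\Gamma(x',y)\le\eps$.

(a) Apply this to the set of all pairs with zero gap, taking $r=d$.

(b) At every $x$, the slope of an active affine function has zero gap. For
every $y$, the minimum of $f-\ip{\cdot}{y}$ is attained below a vertex of
the epigraph.

(c) Every $x$ has a subgradient in $\mathbb B\cap\mathrm{range}(P)$. The
argument above therefore gives a piece set of size at most
$(1+2/\sqrt\eps)^r$. Now let $y\in Y$, and let $x$ minimise
$\Gamma(\cdot,y)$. On the polytope $X\cap(x+\ker P)$ the function
$\Gamma(\cdot,y)$ is affine, so some vertex of that polytope is also a
minimiser. Since $\ker P$ has codimension $r$, this vertex lies in an
$r$-dimensional face of $X$. Apply the argument above to each such face,
and take the union of the resulting knots.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mesh}]
We construct a $3$-Lipschitz function on a polytope inside $2\mathbb B$.
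Replacing it by $f(2\,\cdot)/6$ on $X/2$ gives the stated normalisation.
Let
\[
 X=\{(p,a,b,t):\ 0\le a\le p,\ \ 0\le b\le1-p,\ \ -p\le t\le1-p\}.
\]
Let $g$ be the piecewise linear interpolant of $u^2$ at
$0,1/k,\dots,1$. Write $u=a/p$ and $u'=b/(1-p)$. Put $G_1=p\,g(u)$ and
$G_0=(1-p)\,g(u')$, extended by continuity. Each is a maximum of $k$
affine functions of $(p,a,b)$. Define
\[
 f=\max\{G_1+t,\ G_0-t\}=\tfrac12(G_1+G_0)+|t-t^*|,\qquad
 t^*=\tfrac12(G_0-G_1).
\]
Then $f$ is a maximum of $2k$ affine functions, with slopes of norm less
than $3$.

\textbf{Few knots.} Let $A$ consist of the following points, for
$0\le i\le k$:
\[
 (1,\tfrac ik,0,t)\ \text{ with }t\in\{-1,-\tfrac12g(\tfrac ik),0\},\qquad
 (0,0,\tfrac ik,t)\ \text{ with }t\in\{0,\tfrac12g(\tfrac ik),1\}.
\]
The faces $p=1$ and $p=0$ are tiled by polygons with corners in $A$, and
$f$ is affine on each polygon.

For $0<p<1$, put $t_1^*=-g(u)/2$ and $t_0^*=g(u')/2$, so that
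$t^*=pt_1^*+(1-p)t_0^*$. Any $t\in[-p,1-p]$ can be written as
$pt_1+(1-p)t_0$ with $t_1\in[-1,0]$ and $t_0\in[0,1]$, where $t_1-t_1^*$
and $t_0-t_0^*$ are both nonnegative or both nonpositive. Then
\[
 f(p,a,b,t)=p\,f(1,u,0,t_1)+(1-p)\,f(0,0,u',t_0).
\]
So every point of the graph of $f$ is a convex combination of graph points
over $A$. Each $\Gamma(\cdot,y)$ therefore vanishes somewhere on $A$. This
gives $N(f,\eps)\le6(k+1)+2k$.

\textbf{Many cells.} For $0\le i,j\le k$, let $z_{ij}$ be the point with
$p=1/2$, $u=i/k$, $u'=j/k$ and $t=t^*$. The function
$g_i(u)=g(u)-2ui/k+i^2/k^2$ interpolates $(u-i/k)^2$ at the grid points,
so $g_i(u)\ge|u-i/k|/k$. The function
\[
 E_{ij}=\tfrac p2\,g_i(u)+\tfrac{1-p}2\,g_j(u')+|t-t^*|
\]
differs from $f$ by an affine function and vanishes at $z_{ij}$.

Suppose that $z_{ij}=\sum_q\pi_qz_q$ is a convex combination of the
vertices $z_q$ of a simplex in an $\eps$-mesh, where $\eps<1/(8k^2)$. Then
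$\sum_q\pi_qE_{ij}(z_q)\le\eps$. Write $p_q,u_q$ for the values of $p,u$
at $z_q$. The weights $2\pi_qp_q$ sum to one, so some vertex has $p_q>0$
and $g_i(u_q)\le4\eps$. For this vertex $|u_q-i/k|<1/(2k)$, and so it
determines $i$. In the same way, some vertex determines $j$.

A simplex has at most five vertices, so it contains at most $25$ of the
$(k+1)^2$ points $z_{ij}$.
\end{proof}

\end{document}
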